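# HOW MUCH NORMALITY DOES RANK-BASED TAPERING NEED?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Rank-based tapering estimates a bandable correlation matrix under the assumption that all $p$ variables are jointly normal after monotone transformations. We assume only that every $t$ of them are, and find the minimax rate for every $t$ under the Frobenius, $\ell_1$ and $\ell_2$ norms. The least $t$ giving the normal-theory rate is 1, 2 and 4, respectively. The case $t=1$ allows an arbitrary copula. There the rate $(\log p/n)^{\alpha/(\alpha+1)}$ of Xue and Zou (2014) is exactly minimax under the $\ell_1$ norm, whereas an oracle who knows the transformations attains the normal-theory rate. Unknown transformations can therefore cost a power of the sample size. This cost disappears if every pair of variables is quadrant dependent. For fixed $t\ge4$ we also determine when tapering itself is optimal under the $\ell_2$ norm, and give a rank-based estimator that always is.

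*Key words and phrases:* Bandable matrix, minimax rate, nonparanormal model, nontransitive dice, Spearman's correlation, tapering.

## 1. Introduction

When variables are ordered and distant ones are weakly correlated, a large covariance matrix can be estimated by shrinking the entries far from the diagonal (Bickel and Levina (2008)). For normal data the optimal rates are known (Cai, Zhang, and Zhou (2010), Cai and Zhou (2012)). Xue and Zou (2014) carried the method over to the nonparanormal model of Liu, Lafferty, and Wasserman (2009) by tapering the adjusted Spearman matrix. They obtained the optimal Frobenius rate, and an operator norm rate slower than the normal-theory one.

Later work has drawn on joint normality to narrow the distance between ranks and the unobserved transformed, or "oracle", data. Mitra and Zhang (2014) obtained $\ell_2$ bounds of the normal-theory order and applied them to tapering. Their bound for $k\times k$ submatrices has an extra term $k\log p/n$. Han and Liu (2017) and Wegkamp and Zhao (2016) treated Kendall's tau for elliptical copulas. Zhao (2026) showed that normal scores reproduce the oracle correlation matrix entrywise to first order. These results suggest that the rate of Xue and Zou is an artifact of their proof, and that unknown transformations do not affect rates.

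Marginal normality can always be arranged by a transformation, while joint normality of $p\ge n$ variables is a strong assumption. We ask how much of it is needed.

> **The nonparanormal model of order $t$:** *Let $X_1,\ldots,X_p$ have continuous distribution functions $F_1,\ldots,F_p$, and put $Z_j=\Phi^{-1}(F_j(X_j))$. Their distribution has order $t$ if any $t$ of $Z_1,\ldots,Z_p$ are jointly normal.*

Order $p$ is the usual model, and order 1 places no restriction on the copula. Order 2 is the copula version of pairwise normality; see Lu, Han, and Liu (2021) for pairwise models in scatter estimation. Table 1 summarizes our answer.

**Table 1.** Minimax rates for squared loss, where $\lambda=\log p/n$ and $\alpha$ is the decay exponent. The Frobenius loss is divided by $p$.

| Order | Frobenius | $\ell_1$ | $\ell_2$ |
|---|---|---|---|
| $t=1$ | $n^{-\frac{2\alpha+1}{2\alpha+2}}$ | $\lambda^{\frac{\alpha}{\alpha+1}}$ | $\lambda^{\frac{2\alpha}{2\alpha+1}}$ |
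| $t=2,3$ | $n^{-\frac{2\alpha+1}{2\alpha+2}}$ | $n^{-\frac{\alpha}{\alpha+1}}+\lambda^{\frac{2\alpha}{2\alpha+1}}$ | $\lambda^{\frac{2\alpha}{2\alpha+1}}$ |
| $t\ge4$ | $n^{-\frac{2\alpha+1}{2\alpha+2}}$ | $n^{-\frac{\alpha}{\alpha+1}}+\lambda^{\frac{2\alpha}{2\alpha+1}}$ | $n^{-\frac{2\alpha}{2\alpha+1}}+\lambda$ |

The $\ell_1$ rate in the first row is precisely that of Xue and Zou. No estimator improves on it, yet the oracle does. To our knowledge, such a gap between known and unknown margins has not been exhibited for rank correlation matrices. Under the $\ell_2$ norm, exact normality of all triples does not improve the model-free rate at all, while normality of all quadruples is as good as the full model.

Section 2 defines the target and the estimators. Section 3 states the theorems, and Section 4 works out the example behind the oracle gap. All proofs are collected in the appendix.

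## 2. Methodology

We observe independent copies $\boldsymbol x_1,\ldots,\boldsymbol x_n$ of $(X_1,\ldots,X_p)$. Let $V_j=2F_j(X_j)-1$, which is uniform on $[-1,1]$, and let $V_{lj}$ be its value in observation $l$. The population Spearman matrix is $\boldsymbol R=(\rho_{ij})$, with $\rho_{ij}=3\mathrm EV_iV_j$. The target is

$$\boldsymbol\Sigma=(\sigma_{ij}),\qquad \sigma_{ij}=\varphi(\rho_{ij}),\qquad \varphi(x)=2\sin(\pi x/6).\tag{2.1}$$

For $t\ge2$ this is the correlation matrix of $(Z_1,\ldots,Z_p)$. For $t=1$ it remains the entrywise limit of the adjusted Spearman matrix.

Let $\hat r_{ij}$ be the sample Spearman correlation. The generalized tapering estimator of Xue and Zou (2014) is

$$\hat{\boldsymbol R}^s_{gt}=\big(w_{ij}\varphi(\hat r_{ij})\big).\tag{2.2}$$

The weights are nonrandom, symmetric and in $[0,1]$. They equal 1 for $|i-j|\le\lfloor k/2\rfloor$ and 0 for $|i-j|>k$. The *oracle tapering estimator* replaces $\hat r_{ij}$, $i\ne j$, by $3n^{-1}\sum_lV_{li}V_{lj}$.

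We also need a *median estimator*. Cut $\{1,\ldots,p\}$ into consecutive intervals of length $k$, the last possibly shorter, and call a union of two adjacent intervals a *window*. For each window choose a $1/4$-net, of size at most $9^{2k}$, of the unit vectors supported on it. Let $\mathcal N$ be the union of these nets.

1. Form $\boldsymbol s_l=\mathrm{sign}(\boldsymbol x_{2l}-\boldsymbol x_{2l-1})$ for $l\le n/2$. Divide these vectors into $g=\lceil8\log(9^{2k}p^4)\rceil$ equal groups, discarding fewer than $g$ of them.
2. For $\boldsymbol u\in\mathcal N$, let $\hat q(\boldsymbol u)$ be the median of the group means of $(\boldsymbol u^\top\boldsymbol s_l)^2$.
3. Let $\hat{\boldsymbol T}$ minimize $\max_{\boldsymbol u\in\mathcal N}|\boldsymbol u^\top\boldsymbol T\boldsymbol u-\hat q(\boldsymbol u)|$ over all correlation matrices $\boldsymbol T$.
4. Estimate $\sigma_{ij}$ by $\sin(\pi\hat T_{ij}/2)$ if $i$ and $j$ share a window, and by zero otherwise.

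This estimator uses only ranks. The idea of obtaining normal-type deviations from fourth moments by medians of means comes from robust covariance estimation (Mendelson and Zhivotovskiy (2020)).

## 3. Theoretical Properties

Write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\ell_a}$ for the operator norm induced by the vector $\ell_a$ norm. Fix $\alpha,\tau>0$ and $\kappa\in(0,1)$. We assume throughout that $p\ge n$, $\log p\le n^\kappa$, and $n$ is large. The constants $c,C$, and those implicit in $\asymp$, may depend on $\alpha,\tau,\kappa$. Define

$$\mathcal H^t_\alpha=\big\{\text{laws of order }t:\ |\sigma_{ij}|\le\tau|i-j|^{-\alpha-1}\text{ for }i\ne j\big\},$$

$$\mathcal F^t_\alpha=\Big\{\text{laws of order }t:\ \max_j\sum_{i:|i-j|>k}|\sigma_{ij}|\le\tau k^{-\alpha}\text{ for all integers }k\ge1\Big\}.$$

A pair is *quadrant dependent* if $\Pr(X_i>x,X_j>y)-\Pr(X_i>x)\Pr(X_j>y)$ never changes sign (Lehmann (1966)). Let $\mathcal F^{qd}_\alpha$ consist of the laws in $\mathcal F^1_\alpha$ for which every pair has this property, with a sign that may vary between pairs. Normal pairs qualify, so $\mathcal F^2_\alpha\subset\mathcal F^{qd}_\alpha\subset\mathcal F^1_\alpha$.

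Let $\mathcal M_a(\mathcal F)=\inf_{\hat{\boldsymbol\Sigma}}\sup_{\mathcal F}\mathrm E\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\ell_a}^2$, where the infimum is over all estimators, rank-based or not. Write $\mathcal M^{or}_a$ when estimators may also use $F_1,\ldots,F_p$. With $\lambda=\log p/n$, the normal-theory rates are

$$r_1=n^{-\alpha/(\alpha+1)}+\lambda^{2\alpha/(2\alpha+1)},\qquad r_2=n^{-2\alpha/(2\alpha+1)}+\lambda .$$

**Theorem 1.** *Let $2\le k\le n/\max(\log p,\log^4n)$ and $\boldsymbol D=\hat{\boldsymbol R}^s_{gt}-\boldsymbol\Sigma$. For any admissible weights,*

$$\sup_{\mathcal H^1_\alpha}p^{-1}\mathrm E\|\boldsymbol D\|_F^2\le C(k/n+k^{-2\alpha-1}),\tag{3.1}$$

$$\sup_{\mathcal F^1_\alpha}\mathrm E\|\boldsymbol D\|_{\ell_1}^2\le C(k^2\lambda+k^{-2\alpha}),\tag{3.2}$$

$$\sup_{\mathcal F^{qd}_\alpha}\mathrm E\|\boldsymbol D\|_{\ell_1}^2\le C(k^2/n+k\lambda+k^{-2\alpha}),\tag{3.3}$$

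$$\sup_{\mathcal F^1_\alpha}\mathrm E\|\boldsymbol D\|_{\ell_2}^2\le C(k\lambda+k^{-2\alpha}),\tag{3.4}$$

$$\sup_{\mathcal F^4_\alpha}\mathrm E\|\boldsymbol D\|_{\ell_2}^2\le C(k/n+\lambda+k^2\lambda^2+k^{-2\alpha}).\tag{3.5}$$

Bounds (3.1) and (3.2) are those of Xue and Zou, with the model removed. Taking $k\asymp n^{1/(2\alpha+2)}$ in (3.1) matches the lower bound of Cai, Zhang, and Zhou (2010, Section 4.2) for normal laws with unit variances. This gives the Frobenius column of Table 1.

**Theorem 2.** *Under the $\ell_1$ norm,*

$$\mathcal M_1(\mathcal F^1_\alpha)\asymp\lambda^{\alpha/(\alpha+1)},\qquad\text{whereas}\qquad\mathcal M^{or}_1(\mathcal F^1_\alpha)\asymp r_1.\tag{3.6}$$

*Moreover, $\mathcal M_1(\mathcal F^{qd}_\alpha)\asymp\mathcal M_1(\mathcal F^t_\alpha)\asymp r_1$ for $2\le t\le p$. The rates for $\mathcal M_1$ are attained by $\hat{\boldsymbol R}^s_{gt}$.*

The ratio of the two risks in (3.6) is of order

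$$\min\big\{(\log p)^{\alpha/(\alpha+1)},\ (n/\log p)^{\alpha/((\alpha+1)(2\alpha+1))}\big\}.$$

It always diverges, and it is a power of $n$ when $\log p\asymp n^\kappa$. In fixed dimension, knowing the margins affects only asymptotic variances; see Genest and Segers (2010) for a comparison of the two settings.

**Theorem 3.** *Under the $\ell_2$ norm,*

$$\mathcal M_2(\mathcal F^t_\alpha)\asymp\begin{cases}\lambda^{2\alpha/(2\alpha+1)},&t=1,2,3,\\ r_2,&4\le t\le p.\end{cases}$$

*The first rate is attained by $\hat{\boldsymbol R}^s_{gt}$ and the second by the median estimator. The same rates hold for $\mathcal M^{or}_2$.*

Upper bounds of the first form are familiar from matrix Bernstein arguments, for example for heavy-tailed bandable covariance matrices (Ke et al. (2019)). The main work in Theorem 3 is the lower bound at $t=3$, which requires least favorable laws whose trivariate marginals are all exactly normal.

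The term $k^2\lambda^2$ in (3.5) is the square of the extra term of Mitra and Zhang (2014). Up to logarithms, it cannot be removed at any fixed order.

**Theorem 4.** *Fix $t\ge4$ and let $\log p\asymp n^\kappa$. For every $k\ge1$ and all admissible weights,*

$$\sup_{\mathcal F^t_\alpha}\mathrm E\|\hat{\boldsymbol R}^s_{gt}-\boldsymbol\Sigma\|^2_{\ell_2}\ge c_t(\lambda/\log n)^{2\alpha/(\alpha+1)}.$$

*Some estimator of the form (2.2) attains the rate $r_2$ over $\mathcal F^t_\alpha$ if and only if $\alpha\ge1$ or $\kappa\le\alpha/(2\alpha+1)$.*

## 4. Numerical Properties

The numbers in this section are exact calculations, not simulations.

### 4.1. An example with nontransitive dice

Take three dice with equally likely faces $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. Each beats the next, cyclically, with probability $5/9$. Such dice are known to make rank tests sensitive to group proportions (Brown and Hettmansperger (2002), Brunner et al. (2021)). We use that sensitivity for a lower bound.

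Choose a die $H\in\{1,2,3\}$ with probabilities $(\pi_1,\pi_2,\pi_3)=(1,1+\epsilon,1-\epsilon)/3$. Let $X_1=I_{\{H=1\}}+U_1$. For $2\le j\le d$, let $X_j$ be a fresh roll of die $H$ plus $U_j$, where the $U_j$ are independent and uniform on $(0,1)$. Call this law $P_\epsilon$.

Comparing $X_j$ with an independent copy gives $\mathrm E(V_j\mid H=a)=(\pi_{a+1}-\pi_{a-1})/9$ for $j\ge2$, with indices modulo 3. The conditional means are listed in Table 2.

**Table 2.** Conditional means under $P_\epsilon$.

| | $H=1$ | $H=2$ | $H=3$ |
|---|---|---|---|
| $V_1$ | $2/3$ | $-1/3$ | $-1/3$ |
| $V_j$, $j\ge2$ | $2\epsilon/27$ | $-\epsilon/27$ | $-\epsilon/27$ |

The coordinates are independent given $H$, and only the law of $H$ depends on $\epsilon$. Hence, for distinct $i,j\ge2$,

$$\rho_{1j}=\frac{2\epsilon}{27},\qquad\rho_{ij}=\frac{2\epsilon^2}{243},\qquad\chi^2(P_\epsilon,P_0)\le\frac{2\epsilon^2}3.\tag{4.1}$$

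A whole row of $\boldsymbol\Sigma$ moves by order $\epsilon$, while the divergence bound does not grow with $d$. The oracle is not misled, because the margins move too.

### 4.2. Sizes of the gaps

Let $\alpha=1/2$ and $\log p\asymp n^{1/3}$. At order 1, the minimax $\ell_1$ risk is of order $n^{-2/9}$, against $n^{-1/3}$ for the oracle. The minimax $\ell_2$ risk is of order $n^{-1/3}$ up to order 3, and $n^{-1/2}$ from order 4. At any fixed order $t\ge4$, the best estimator (2.2) has worst-case $\ell_2$ risk $n^{-4/9}$ up to logarithms.

## 5. Discussion

Joint normality does two separate jobs in rank-based tapering. It excludes non-monotone dependence within pairs, through which errors in the margins accumulate along a row. It also controls the fourth moments of linear combinations. The first job matters for the $\ell_1$ norm and the second for the $\ell_2$ norm.

The first difficulty does not arise for Kendall's tau. The argument for (A.4) below applies to the vectors $\boldsymbol s_l$, so a Kendall matrix with the decay of $\mathcal F^1_\alpha$ can be estimated at rate $r_1$ for any copula.

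Our bandwidths depend on $\alpha$ and on the class, and the median estimator uses nets of size exponential in $k$. We have not addressed adaptation, or whether $r_2$ is always attainable in polynomial time at order 4.

## Appendix: Technical proofs

Since $|\rho_{ij}|\le|\sigma_{ij}|\le(\pi/3)|\rho_{ij}|$, on $\mathcal F^1_\alpha$ the $\ell_1$ and $\ell_2$ norms of $\boldsymbol R$ and $\boldsymbol\Sigma$ are at most $\tau_*=3+\tau$. We write $\circ$ for the entrywise product. Schur's inequality states that $\|\boldsymbol G\circ\boldsymbol H\|_{\ell_2}\le\max_iG_{ii}\|\boldsymbol H\|_{\ell_2}$ for positive semidefinite $\boldsymbol G$. If $G_{ij}=0$ unless $i,j$ share a window, then $\boldsymbol G$ is block tridiagonal, and

$$\|\boldsymbol G\|_{\ell_2}\le3\max_{\text{windows }J}\|\boldsymbol G_{JJ}\|_{\ell_2}.\tag{A.1}$$

The first lemma collects known inequalities.

**Lemma A.1.** *Let $\bar\xi$ be the mean of $n$ independent copies of a centered vector $\xi$ in a finite-dimensional normed space, with $\|\xi\|\le b$.*

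*(i) Suppose $\mathrm E\|\bar\xi\|\le\mu$, and $\mathrm Ef(\xi)^2\le v^2$ for all linear functionals $f$ of norm one. For at most $p^2$ such means, arbitrarily dependent, $\mathrm E\max\|\bar\xi\|^2\le C(\mu^2+v^2\lambda+b^2\lambda^2)$.*

*(ii) Let $\xi$ be a symmetric $d\times d$ matrix, $d\ge2$, with the $\ell_2$ norm. Put $s^2=\|\mathrm E\bar\xi^2\|$, $w^2=\sup_{\|\boldsymbol H\|_F\le1}\mathrm{Var}\,\mathrm{tr}(\boldsymbol H\bar\xi)$ and $L=\log d$. Then*

$$\mathrm E\|\bar\xi\|\le C(sL^{1/2}+bL/n),$$

$$\mathrm E\|\bar\xi\|\le C\{s+(ws)^{1/2}L^{3/4}+(b/n)^{1/3}(sL)^{2/3}+bL/n\}.$$

For (i), the inequality of Bousquet (2002) gives $\|\bar\xi\|\le2\mu+v\sqrt{2x/n}+Cbx/n$ with probability at least $1-e^{-x}$; take a union bound and integrate. The first bound in (ii) is the matrix Bernstein inequality (Tropp (2015)). The second follows from the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2), whose free model has norm at most $2s$.

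Next define $h_{ij}(v)=3\mathrm E\{\mathrm{sign}(V_i-v)V_j\}$, so that $\mathrm Eh_{ij}(V_i)=\rho_{ij}$, and put

$$A_{ij}=\frac1n\sum_{l}(3V_{li}V_{lj}-\rho_{ij}),\qquad B_{ij}=\frac1n\sum_l\{h_{ij}(V_{li})-\rho_{ij}\}.$$

Here $\boldsymbol A$ is the error of the oracle and $\boldsymbol B$ is the effect of estimating the margins. Mitra and Zhang (2014) use a similar separation in the normal case.

**Lemma A.2.** *For any law of order 1 and $i\neq j$,*

$$\varphi(\hat r_{ij})-\sigma_{ij}=\varphi'(\rho_{ij})(A_{ij}+B_{ij}+B_{ji})+e_{ij},\qquad\mathrm E\max_{i\ne j}e_{ij}^2\le C\lambda^2.\tag{A.2}$$

*Also $\mathrm E\{\varphi(\hat r_{ij})-\sigma_{ij}\}^2\le C/n$ and $\mathrm E\max_{i,j}\{\varphi(\hat r_{ij})-\sigma_{ij}\}^2\le C\lambda$.*

**Proof.** By Hoeffding (1948), $\hat r_{ij}$ is within $C/n$ of the U-statistic with kernel $3\,\mathrm{sign}(x_{1i}-x_{2i})\,\mathrm{sign}(x_{1j}-x_{3j})$. Its mean is $\rho_{ij}$ and its linear part is $A_{ij}+B_{ij}+B_{ji}$.

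A bounded, completely degenerate U-statistic of order $m\le3$ has $L^q$ norm at most $C(q/n)^{m/2}$ for $q\ge2$ (Arcones and Giné (1993, Proposition 2.3)). For $2\le q\le n$, the nonlinear part therefore has $L^q$ norm at most $Cq/n$, and $\|\hat r_{ij}-\rho_{ij}\|_{L^q}\le C\sqrt{q/n}$. Taylor's formula gives $\|e_{ij}\|_{L^q}\le Cq/n$ for $2\le q\le n/2$. Take $q=2$ for a single entry and $q=\log p$ for the maxima. $\square$

**Proof of Theorem 1.** The bias matrix $((w_{ij}-1)\sigma_{ij})$ has squared Frobenius norm at most $Cpk^{-2\alpha-1}$ on $\mathcal H^1_\alpha$, and $\ell_1$ norm at most $Ck^{-\alpha}$ on $\mathcal F^1_\alpha$. Thus (3.1) and (3.2) follow from the last sentence of Lemma A.2.

Let $M_{ij}=w_{ij}\varphi'(\rho_{ij})I_{\{i\ne j\}}$. By (A.2), for $a=1,2$,

$$\mathrm E\|\boldsymbol D\|^2_{\ell_a}\le C\big\{\mathrm E\|\boldsymbol M\circ\boldsymbol A\|^2_{\ell_a}+\mathrm E\|\boldsymbol M\circ(\boldsymbol B+\boldsymbol B^\top)\|^2_{\ell_a}+k^2\lambda^2+k^{-2\alpha}\big\}.\tag{A.3}$$

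We use $k\lambda\le1$ without further comment.

*Bound (3.3).* Apply Lemma A.1(i) to the Euclidean vectors $(3V_iV_j-\rho_{ij})_{j:|j-i|\le k}$. Here $\mu^2\le Ck/n$ and $b^2\le Ck$. Also $v^2\le3\tau_*$, since $|V_i|\le1$ and $3\mathrm E\boldsymbol V\boldsymbol V^\top=\boldsymbol R$. By Cauchy–Schwarz, on all of $\mathcal F^1_\alpha$,

$$\mathrm E\max_i\Big(\sum_{j:|j-i|\le k}|A_{ij}|\Big)^2\le C(k^2/n+k\lambda).\tag{A.4}$$

For $\boldsymbol B$, note that

$$h_{ij}(v)=6\mathrm E(I_{\{V_i>v\}}V_j)=6\int_{-1}^1\mathrm{Cov}(I_{\{V_i>v\}},I_{\{V_j>u\}})\,du .$$

This function is 3-Lipschitz, vanishes at $\pm1$, and has integral $2\rho_{ij}$. Under quadrant dependence it has constant sign. Comparison with a triangle under its graph gives $\|h_{ij}\|_\infty^2/3\le2|\rho_{ij}|$.

Lemma A.1(i) now shows that $|B_{ij}|\le|\rho_{ij}|^{1/2}B^*$ for all $i,j$, with $\mathrm E(B^*)^2\le C\lambda$. Since $\sum_{|j-i|\le k}|\rho_{ij}|^{1/2}\le C\sqrt k$, the second term of (A.3) is at most $Ck\lambda$. This proves (3.3).

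*Bound (3.4).* With $\boldsymbol W=\mathrm{diag}(\boldsymbol V)$, the matrix $\boldsymbol M\circ\boldsymbol A$ is a mean of copies of $\xi=3\boldsymbol{WMW}-\boldsymbol M\circ\boldsymbol R$, and $\|\xi\|_{\ell_2}\le Ck$. Following the variance calculation for masked covariance matrices in Chen, Gittens, and Tropp (2012),

$$\mathrm E\xi^2\preceq9\mathrm E(\boldsymbol W\boldsymbol M^2\boldsymbol W)=3\boldsymbol M^2\circ\boldsymbol R,\qquad\text{so}\qquad\|\mathrm E\xi^2\|_{\ell_2}\le Ck\tag{A.5}$$

by Schur's inequality. The first bound of Lemma A.1(ii), followed by part (i) with $v^2\le\|\mathrm E\xi^2\|_{\ell_2}$, gives $\mathrm E\|\boldsymbol M\circ\boldsymbol A\|^2_{\ell_2}\le Ck\lambda$.

For a unit vector $\boldsymbol u$ we have $|\sum_ju_jh_{ij}(v)|\le3\mathrm E|\boldsymbol u^\top\boldsymbol V|\le\sqrt{3\tau_*}$. Each row of $\boldsymbol B$ is thus a mean of centered vectors of bounded Euclidean length, and $\mathrm E\max_i\sum_jB_{ij}^2\le C\lambda$. Cauchy–Schwarz within each row of the band gives

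$$\|\boldsymbol M\circ\boldsymbol B\|^2_{\ell_2}\le Ck\max_i\sum_jB_{ij}^2 .$$

This proves (3.4).

*Bound (3.5).* The maximal correlation of a normal pair is $|\sigma_{ij}|$ (Gebelein (1941)), so $\|h_{ij}\|_\infty\le\sqrt3|\sigma_{ij}|$. Arguing as for (3.3), the second term of (A.3) is at most $C\lambda$.

Let $\boldsymbol H$ be symmetric with $\|\boldsymbol H\|_F\le1$, and put $\boldsymbol G=\boldsymbol H\circ\boldsymbol M$. The variance of $\mathrm{tr}(\boldsymbol H\xi)$ is that of $3\boldsymbol V^\top\boldsymbol G\boldsymbol V$. It depends only on four-dimensional marginals, so it can be computed with $\boldsymbol Z\sim N(0,\boldsymbol\Sigma)$. Since $2\Phi-1$ is 1-Lipschitz, the Gaussian Poincaré inequality bounds it by $36\tau_*\mathrm E\|\boldsymbol G\boldsymbol V\|_2^2\le C$.

On a window $J$, the calculation (A.5) applies to $\xi_{JJ}$. We can therefore use the second bound of Lemma A.1(ii) with $s^2\le Ck/n$, $w^2\le C/n$, $b\le Ck$ and $d\le2k$. As $k\log^4n\le n$, it gives $\mathrm E\|(\boldsymbol M\circ\boldsymbol A)_{JJ}\|_{\ell_2}\le C\sqrt{k/n}$. Part (i) applies with $v^2\le C$, because the norm dual to $\ell_2$ dominates the Frobenius norm. Together with (A.1), it gives

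$$\mathrm E\|\boldsymbol M\circ\boldsymbol A\|^2_{\ell_2}\le C(k/n+\lambda+k^2\lambda^2).\qquad\square$$

The lower bounds use the standard device of hiding one altered block among many.

**Lemma A.3.** *There is $c_0=c_0(\alpha)>0$ with the following property. Let $d\le n^{1/(\alpha+1)}$. Let $P,P'$ be laws of order $t$ on $\mathbb R^d$ with targets $\boldsymbol I$ and $\boldsymbol I+\boldsymbol\Delta$, where $\max|\Delta_{ij}|\le\tau d^{-\alpha-1}$. Suppose some law $Q$ satisfies $\mathrm{TV}(Q,P')\le1/(4n)$ and $\chi^2(Q,P)\le c_0\lambda$. Then $\mathcal M_a(\mathcal F^t_\alpha)\ge\|\boldsymbol\Delta\|^2_{\ell_a}/16$. If $P$ and $P'$ have the same margins, the bound also holds for $\mathcal M^{or}_a$.*

(A normal law is regarded as having every order.)

**Proof.** Form $N=\lfloor p/d\rfloor$ independent blocks of size $d$, and fill the remaining coordinates with independent standard normals. Under the null all blocks have law $P$. Under alternative $j$, block $j$ has law $P'$ instead. All these laws are in $\mathcal F^t_\alpha$.

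Choose $c_0$ so that $\log N\ge2c_0\log p$. Replacing $P'$ by $Q$ changes the law of the sample by at most $1/4$ in total variation. After this replacement, the uniform mixture of the alternatives has $\chi^2$ divergence from the null equal to

$$\frac{\{1+\chi^2(Q,P)\}^n-1}N\le N^{-1/2}.$$

The original mixture is thus within $1/2$ of the null in total variation. The two error probabilities of the test $\|\hat{\boldsymbol\Sigma}-\boldsymbol I\|_{\ell_a}\ge\|\boldsymbol\Delta\|_{\ell_a}/2$ then sum to at least $1/2$, which gives the claim. $\square$

We record that

$$\mathcal M^{or}_a(\mathcal F^p_\alpha)\ge cr_a,\qquad a=1,2.\tag{A.6}$$

The terms $n^{-\alpha/(\alpha+1)}$ and $n^{-2\alpha/(2\alpha+1)}$ are the Assouad bounds of Cai and Zhou (2012, Section 2) and Cai, Zhang, and Zhou (2010, Section 3.2). Both use normal laws with unit variances.

For the terms in $\lambda$, apply Lemma A.3 to $P=N(0,\boldsymbol I)$ and $P'=Q=N(0,\boldsymbol I+\boldsymbol\Delta)$. Let $\Delta_{1j}=\Delta_{j1}=c\sqrt{\lambda/d}$ for $j\ge2$, with all other entries zero. A rotation reduces this to a pair with correlation at most $c\sqrt\lambda$, so $\chi^2\le2c^2\lambda$. Take $d\asymp\lambda^{-1/(2\alpha+1)}$ for $a=1$ and $d=2$ for $a=2$.

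**Proof of Theorem 2.** Bound (3.2) with $k\asymp\lambda^{-1/(2\alpha+2)}$ gives the rate $\lambda^{\alpha/(\alpha+1)}$ on $\mathcal F^1_\alpha$. Bound (3.3) with $k\asymp\min\{n^{1/(2\alpha+2)},\lambda^{-1/(2\alpha+1)}\}$ gives $r_1$ on $\mathcal F^{qd}_\alpha$. Since $\varphi$ is Lipschitz, (A.4) shows that oracle tapering with the latter $k$ has risk at most $Cr_1$ on all of $\mathcal F^1_\alpha$. The lower bounds of order $r_1$ follow from (A.6).

For the remaining lower bound, take $P=P_0$ and $P'=Q=P_\epsilon$ from Section 4.1, with $\epsilon=\sqrt{c_0\lambda}$ and $d=\lfloor(\tau/\epsilon)^{1/(\alpha+1)}\rfloor$. By (4.1), Lemma A.3 applies with $t=1$, and

$$\|\boldsymbol\Delta\|_{\ell_1}\ge2(d-1)\epsilon/27\ge c\lambda^{\alpha/(2\alpha+2)}.\qquad\square$$

At order 3 we must change all correlations in a block of size $d$ by $\theta$ at a $\chi^2$ cost of order $d\theta^2$, rather than the normal-theory cost $d^2\theta^2$. The next lemma supplies the components.

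Fix a law $\mu$ on $\mathbb R$. Call a law on $\mathbb R^d$ *flat* if all its trivariate marginals are $\mu^{\otimes3}$. Say that a signed measure has *pattern* $(\Gamma_2,\Gamma_3)$ if all its trivariate marginals have $\mu^{\otimes3}$-density

$$\Gamma_2(x_1,x_2)+\Gamma_2(x_1,x_3)+\Gamma_2(x_2,x_3)+\Gamma_3(x_1,x_2,x_3).$$

Let $\mathrm{Sym}$ denote averaging over permutations of the arguments.

**Lemma A.4.** *Let $a\ge1$ and $m\ge2^{12}a^2$ be powers of two. Let $h,h'$ have $\mu$-mean zero, with $-1/(32a^2)\le h\le1$ and $|h'|\le1$. There are a flat law $Q$ on $\mathbb R^{2m}$ and functions $\psi_1,\psi_2$ such that*

$$|\psi_s|\le Cm,\qquad\int\psi_s^2\,dQ\le Cm/a,$$

*$\psi_1Q$ has pattern $(\mathrm{Sym}(h\otimes h'),0)$, and $\psi_2Q$ has pattern $(0,\mathrm{Sym}(h\otimes h\otimes h'))$. The constant $C$ is absolute.*

**Proof.** Put $b=32a^2$. We give $m$ "left" coordinates random labels $\epsilon_j\in[-1,b-1]$, and $m$ "right" coordinates random labels $\epsilon'_j=\pm1$. Given the labels, the coordinates are independent, with $\mu$-densities $1+\epsilon_jh$ and $1+\epsilon'_jh'$. These densities are nonnegative. The law is flat provided every product of one, two or three distinct labels has mean zero.

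Let $u$ take the values $-1,a,2a$ with probabilities $(3a,1,1)/(3a+2)$. Then $\mathrm Eu=0$, $\mathrm Eu^2\le2a$ and $0\le\mathrm Eu^3\le3a^2$. Set

$$c_2=\frac{b-1-2\mathrm Eu^2}{m-1},\qquad c_3=-\frac{2\mathrm Eu^3}{m-1}-\frac{2(b-1)(b-2)}{(m-1)(m-2)}.$$

We have $27a^2/(m-1)\le c_2\le1/2$ and $|c_3|\le7a^2/(m-1)\le c_2/2$. Hence there is a variable $u'\in[-1,1]$ with first three moments $0,c_2,c_3$. To obtain it, mix the law $\frac13\delta_1+\frac23\delta_{-1/2}$, its reflection, and $\delta_0$, with weights $c_2+2c_3$, $c_2-2c_3$ and $1-2c_2$.

Independently, let $v=\pm1$ with probability $1/(2m)$ each, and $v=0$ otherwise.

- If $v\ne0$, all left labels equal $u$ and all right labels equal $v$.
- If $v=0$, the right labels are uniform among sign vectors with sum zero, and the left labels are drawn independently of them. With probability $1/2$ the left labels all equal $u'$. Otherwise a uniformly chosen set of $m/b$ of them equal $b-1$ and the rest equal $-1$.

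In the last case the left labels sum to zero. It follows that products of one, two and three of them have means

$$0,\qquad-\frac{b-1}{m-1},\qquad\frac{2(b-1)(b-2)}{(m-1)(m-2)}.$$

So, given $v=0$, a product of $j\in\{1,2,3\}$ left labels has mean $-\mathrm Eu^j/(m-1)$. Its unconditional mean is zero.

A product with an odd number of right labels has mean zero by symmetry. A product of two right labels has mean $m^{-1}-(1-m^{-1})/(m-1)=0$. It still has mean zero when multiplied by one left label, because given $v$ that label is centered and independent of the right labels. Thus the law is flat.

For $s=1,2$, define $\phi_s$ on $\{-1,a,2a\}$ by $\mathrm E\phi_s(u)u^j=I_{\{j=s\}}$ for $j=0,1,2$. Then $\phi_s(x)\Pr(u=x)$ is the coefficient of $y^s$ in the Lagrange basis polynomial for the node $x$. That coefficient is at most $3/a$ in absolute value. Hence $|\phi_s|\le15$ and $\mathrm E\phi_s(u)^2\le135/a$.

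Put $\tilde\psi_s=mv\phi_s(u)$, so that $|\tilde\psi_s|\le15m$ and $\mathrm E\tilde\psi_s^2\le135m/a$. Multiply $\tilde\psi_s$ by $j$ left and $j'$ right labels, with $j+j'\le3$. The mean is $I_{\{j'\text{ odd}\}}\mathrm E\phi_s(u)u^j$, which is 1 if $(j,j')=(s,1)$ and 0 otherwise.

Finally, permute the $2m$ coordinates uniformly at random, and take the conditional expectation of $\tilde\psi_s$ given the resulting vector. This preserves flatness and both bounds. The patterns are the required ones multiplied by $m/(2m-1)$ and $3m/\{4(2m-1)\}$, respectively. Dividing by these factors gives $\psi_1$ and $\psi_2$. $\square$

**Proof of Theorem 3.** *Upper bounds.* For $t\le3$, use (3.4) with $k\asymp\lambda^{-1/(2\alpha+1)}$.

For $t\ge4$, use the median estimator with $k\asymp n^{1/(2\alpha+1)}$, so that $g=o(n)$. The four-dimensional marginals of $\boldsymbol s_l$ are those of $\mathrm{sign}(\boldsymbol Y)$, where $\boldsymbol Y\sim N(0,\boldsymbol\Sigma)$. Since $\boldsymbol\Sigma\preceq\tau_*\boldsymbol I$, Theorem 1(i) of Chen, Dafnis, and Paouris (2015) gives

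$$\mathrm E\prod_jf_j(Y_j)\le\prod_j\{\mathrm Ef_j(Y_j)^{\tau_*}\}^{1/\tau_*}\qquad\text{for }f_j\ge0.$$

For a unit vector $\boldsymbol u$ it follows that $\mathrm E\exp\{x\boldsymbol u^\top\mathrm{sign}(\boldsymbol Y)\}\le\exp(\tau_*x^2/2)$. Therefore $\mathrm E(\boldsymbol u^\top\boldsymbol s_l)^4\le C$.

Let $\boldsymbol T=\mathrm E\boldsymbol s_l\boldsymbol s_l^\top$. This is a correlation matrix, and $\sigma_{ij}=\sin(\pi T_{ij}/2)$. By the inequalities of Chebyshev and Hoeffding, $|\hat q(\boldsymbol u)-\boldsymbol u^\top\boldsymbol T\boldsymbol u|\le C\sqrt{g/n}$ except with probability $e^{-g/8}$. With probability at least $1-p^{-3}$ this holds on all of $\mathcal N$. On that event, the definition of $\hat{\boldsymbol T}$ and the net property give $\max_J\|(\hat{\boldsymbol T}-\boldsymbol T)_{JJ}\|_{\ell_2}\le C\sqrt{g/n}$.

Telescoping and Schur's inequality show that

$$\|(\hat{\boldsymbol T}^{\circ j}-\boldsymbol T^{\circ j})_{JJ}\|_{\ell_2}\le j\|(\hat{\boldsymbol T}-\boldsymbol T)_{JJ}\|_{\ell_2}.$$

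Summing the sine series therefore costs at most a factor $(\pi/2)\cosh(\pi/2)$. The discarded entries have $|i-j|>k$, so by (A.1) the squared error is at most $C(g/n+k^{-2\alpha})\le Cr_2$. The exceptional event adds at most $Ck^2p^{-3}\le C/n$ to the risk. The matching lower bound is (A.6).

*Lower bound for $t\le3$.* It suffices to treat $t=3$. Let $d=2m$ be a power of two with $1\le d\lambda^{1/(2\alpha+1)}<2$, and let $\theta=c_1d^{-\alpha-1}$ for a small constant $c_1\le\tau$. Put $L=\lceil4\sqrt{\log n}\rceil$. Note that $d\ge n^c$, while $4^L=n^{o(1)}$.

*Step 1: truncation.* Let $N_\theta$ be the law of $Y_j=\sqrt\theta G+\sqrt{1-\theta}\,G_j$, $j\le d$, where $G,G_1,\ldots,G_d$ are independent standard normals. The event $\mathcal E=\{|G|\le L,\ \max_j|Y_j|\le L\}$ has probability $\omega\ge1-n^{-7}$. Let $\bar N$ be the law of $\boldsymbol Y$ given $\mathcal E$, let $\mu$ be its univariate marginal, and let $\mathrm E'$ denote expectation given $\mathcal E$. Both $\mu$ and the conditional law of $G$ are symmetric, and $\omega\mu\le N(0,1)$ as measures.

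Given $\mathcal E$ and $G=y$, the $Y_j$ are independent with a common law $\nu_y$ on $[-L,L]$. With $\beta=\sqrt\theta/(1-\theta)$, uniformly in $|x|,|y|\le L$,

$$\frac{d\nu_y}{d\nu_0}(x)=\frac{e^{\beta yx}}{\int\cosh(\beta yz)\,\nu_0(dz)}=1+\beta yx+O(\theta L^4).$$

Averaging over $y$ gives $d\mu/d\nu_0=1+O(\theta L^4)$. Writing $\iota(x)=x$, we obtain

$$\frac{d\nu_y}{d\mu}=1+\eta_y,\qquad\eta_y=\beta y\iota+e_y,\qquad\|e_y\|_\infty\le C\theta L^4.$$

The functions $\iota,\eta_y,e_y$ have $\mu$-mean zero, and $\mathrm E'\eta_G=0$. Hence $\bar N-\mu^{\otimes d}$ has pattern

$$\Big(\gamma\,\iota\otimes\iota+\mathrm E'\,\mathrm{Sym}\{e_G\otimes(2\beta G\iota+e_G)\},\ \ \mathrm E'\eta_G^{\otimes3}\Big),\qquad\gamma=\beta^2\mathrm E'G^2\le3\theta.\tag{A.7}$$

*Step 2: decomposition of the pattern.* In each of the two terms under $\mathrm E'$ in this pattern, the product of the sup norms of the factors is $O(\theta^{3/2}L^6)=o(\theta)$. After rescaling the factors, each term is $\theta$ times an average over $G$ of patterns covered by Lemma A.4 with $a=1$.

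For the main term we slice $\iota$ by level, which avoids losing a power of $L$. For $0\le r<L$ put

$$f_r^\pm(x)=\min\{(\pm x-r)_+,1\},\qquad f_r=f_r^+-f_r^-,$$

$$h_r^\pm=\frac1{96}\Big(f_r^\pm-\int f_r^\pm\,d\mu\Big),\qquad h_r'=\frac{f_r+2\sum_{j<r}f_j}{2r+1}.$$

On $[-L,L]$ we have $\iota=\sum_rf_r$. By the symmetry of $\mu$,

$$\iota\otimes\iota=96\sum_{r<L}(2r+1)\big\{\mathrm{Sym}(h_r^+\otimes h_r')-\mathrm{Sym}(h_r^-\otimes h_r')\big\}.$$

Since $\int f_r^\pm d\mu\le e^{-r^2/2}\le3\cdot4^{-r}$, Lemma A.4 applies to $(h_r^\pm,h_r')$ with $a=2^r$.

*Step 3: mixing.* We have written (A.7) as a sum of $2L+2$ pieces. Let piece $i$ have coefficient $b_i$, equal to $\theta$ or $\pm96\gamma(2r+1)$. Let $Q^{(i)}$ and $\psi^{(i)}$ be the corresponding law and function from Lemma A.4. Give weight $\pi_i=1/4$ to each of the two remainder pieces, and divide the remaining weight $1/2$ in proportion to $(r+1)^{-2}$. Define

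$$Q_0=\sum_i\pi_iQ^{(i)},\qquad Q_1=\sum_i(\pi_i+b_i\psi^{(i)})Q^{(i)},$$

where the two remainder terms are also averaged over $G$.

Since $|b_i\psi^{(i)}|/\pi_i\le Cm\theta L^3\to0$, both are probability laws. The law $Q_0$ is flat, and $Q_1$ has the trivariate marginals of $\bar N$. By the joint convexity of $\chi^2$,

$$\chi^2(Q_1,Q_0)\le Cm\theta^2\Big\{1+\sum_{r\ge0}(r+1)^42^{-r}\Big\}\le Cc_1^2\lambda .$$

*Step 4: restoring the tails.* Put

$$P=N_0+\omega^d(Q_0-\mu^{\otimes d}),\qquad P'=N_\theta+\omega(Q_1-\bar N).$$

These are probability laws, because $\omega^d\mu^{\otimes d}\le N_0$ and $\omega\bar N\le N_\theta$. Their trivariate marginals are exactly those of $N_0$ and $N_\theta$.

We have $\mathrm{TV}(Q_1,P')\le n^{-7}$. Also $P\ge\omega^dQ_0$, so

$$1+\chi^2(Q_1,P)\le\omega^{-d}\{1+\chi^2(Q_1,Q_0)\}\le1+c_0\lambda$$

when $c_1$ is small. Lemma A.3 applies, with $\|\boldsymbol\Delta\|_{\ell_2}=(d-1)\theta\ge c\lambda^{\alpha/(2\alpha+1)}$. All margins are standard normal, so the bound holds for the oracle as well. $\square$

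**Proof of Theorem 4.** Constants in this proof may depend on $t$. Let $k_*=(\lambda/\log n)^{-1/(\alpha+1)}$. If $k\le k_*$, take the normal law whose only nonzero correlation is $\sigma_{1,k+2}=\min(\tau,1/2)k^{-\alpha}$. That entry is estimated by zero, so the error is at least $ck_*^{-\alpha}$.

If $k>k_*$, choose a power of two $d\in(k_*/4,k_*/2]$. Form $N=\lfloor p/d\rfloor$ independent blocks of size $d$, padded as before. All weights within a block equal 1.

Index a block by the field $\mathbb F_d$, and let $q$ be a uniformly random polynomial over $\mathbb F_d$ of degree less than $t$. Its values at any $t$ points are independent and uniform, as in Joffe (1974). Let $\zeta:\mathbb F_d\to\{\pm1\}$ take each value equally often, with $\zeta(0)=1$. Set $X_j=\zeta(q(j))|G_j|$, with independent standard normal $G_j$. This law has order $t$ and $\boldsymbol\Sigma=\boldsymbol I$.

Let $s=\lfloor\log N/(t\log d)\rfloor\asymp\log p/\log n$. In a given block, $q$ is the zero polynomial in each of the first $s$ observations with probability $d^{-ts}\ge1/N$. With probability at least $1-e^{-1}$ this happens in some block. Condition on the index of the first such block.

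Any two columns $i,j$ of that block are then independent. Each consists of $s$ half-normal and $n-s$ normal independent entries. For $l\le s$, the rank $r_{li}$ has mean $(n+1)/2+(n-s)/4$. Thus, conditionally,

$$\mathrm E\hat r_{ij}=\frac{12}{n^3-n}\sum_l\Big(\mathrm Er_{li}-\frac{n+1}2\Big)^2\ge\frac s{2n}.$$

Replacing $s$ observations changes $\hat r_{ij}$ by at most $Cs/n$, so $\mathrm E|\hat r_{ij}|^3\le C\{n^{-3/2}+(s/n)^3\}=o(s/n)$. As $\varphi(x)\ge\pi x/3-|x|^3$, we get $\mathrm E\varphi(\hat r_{ij})\ge s/(2n)$. Evaluating the error at the constant unit vector of the block bounds its conditional expected norm below by $(d-1)s/(2n)\ge ck_*^{-\alpha}$. Jensen's inequality completes the lower bound.

Finally, (3.5) with $k\asymp\min\{n^{1/(2\alpha+1)},\lambda^{-1/(\alpha+1)}\}$ bounds the risk by $C(r_2+\lambda^{2\alpha/(\alpha+1)})$. The last term is $O(r_2)$ if $\alpha\ge1$ or $\kappa\le\alpha/(2\alpha+1)$. Otherwise it exceeds $r_2$ by a power of $n$, and so does the lower bound. $\square$
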